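\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bj}{\mathbf j}
\newcommand{\bl}{\bm\ell}
\newcommand{\bw}{\bm\omega}
\newcommand{\bJ}{\mathbf J}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Strong Consistency Theorem for the AIC, BIC and $C_p$ in High-Dimensional Multivariate Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

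\begin{abstract}
Subset selection in multivariate linear regression changes character when the numbers of responses and predictors are proportional to the sample size. Bai, Fujikoshi and Hu determined when the AIC, BIC and $C_p$ are strongly consistent in this regime, for an arbitrary full-rank design and errors with four finite moments. Their argument rests on Stieltjes transforms and martingale expansions of resolvents. We give a short proof that uses neither. One leave-one-out identity gives the mean change in a criterion when a predictor is added. Gaussian concentration, applied after a small smoothing of the errors, then controls all candidate models at once. The only result quoted from random matrix theory is the limit of the norm of a matrix with i.i.d.\ entries. No assumption is added, and bounded and diverging signals are treated together.
\end{abstract}

\section{Introduction}

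Consider the multivariate linear regression model
\[
Y=X\Theta+E,
\]
with an $n\times p$ response matrix $Y$, a nonrandom $n\times k$ design $X$, a $k\times p$ coefficient matrix $\Theta$ and errors $E=(e_{ij})$. A candidate model is any subset $\bj$ of $\bw=\{1,\dots,k\}$. Write $k_\bj$ for its size, $X_\bj$ and $\Theta_\bj$ for the corresponding columns of $X$ and rows of $\Theta$, and $Q_\bj$ for the projection onto the orthogonal complement of the columns of $X_\bj$, with $Q_\emptyset=I$. Put $\hS_\bj=Y'Q_\bj Y/n$. Up to terms that do not depend on $\bj$, the criteria of \citet{Akaike}, \citet{Schwarz} and \citet{Mallows} are
\begin{gather*}
A_\bj=n\log|\hS_\bj|+2pk_\bj,\qquad B_\bj=n\log|\hS_\bj|+pk_\bj\log n,\\
C_\bj=(n-k)\tr(\hS_{\bw}^{-1}\hS_\bj)+2pk_\bj .
\end{gather*}
Each rule selects a minimizer of its criterion.

For fixed $k$ and $p$ proportional to $n$, \citet{FSY} and \citet{YWF} found that the AIC can be consistent while the BIC is not. \citet{BFH}, hereafter BFH, let $k$ be proportional to $n$ as well. Their main theorem, Theorem~3.1, describes the almost sure behavior of the three rules. The problem is studied further in \citet{BCFH22}, whose text we have not been able to consult. \citet{BCFH23} treat the $k$ kick-one-out (KOO) statistics, with a less technical proof for normal errors and a random matrix proof for general errors.

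The proof in BFH replaces $(E'Q_\bj E)^{-1}$ by a resolvent at a complex point $z$. It finds the limits of three bilinear forms by truncation, martingale decompositions and expansions of their means. It then solves the equation for the limiting Stieltjes transform and lets $z\to0$. A further block-matrix calculation handles the signal. The moment bound behind these limits is $O(p^{-2})$ for one model, so that an additional argument is needed to cover all $2^k$ models simultaneously.

We prove the same theorem, including this uniformity, from three observations.
\begin{itemize}
\item First, the mean of the basic quadratic form can be computed directly. When one response is left out, orthogonality removes the unknown inverse matrix from the leading term, and no equation remains to be solved.
\item Second, up to a small error in spectral norm, $E/\sqrt n$ is a Lipschitz image of a Gaussian matrix. A comparison of two models that differ in $r$ predictors then has deviation probabilities of order $e^{-\delta rn}$ with $\delta>0$, whereas at most $2k^r$ such comparisons are needed.
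\item Third, a crude lower bound on the smallest eigenvalue of $\hS_{\bw}$ suffices. It follows from the same concentration inequality by cutting $E$ into thin blocks.
\end{itemize}

From BFH we keep the telescoping over nested models and the comparisons with the true and full models. The tools also have precedents. Leave-one-out Schur complements are standard \citep{BS}, and related limits for hat matrices appear in \citet{AY}. For Lipschitz concentration of random matrix functionals, see \citet{GZ}, \citet{EK} and \citet{LC}; the last work includes Lipschitz images of Gaussian vectors. Our smoothing is a variant of the usual truncation step. The net bound for a thin block is classical \citep[Proposition~4.7]{Rud}, and blockwise bounds on an inverse are used, for example, by \citet{Cook}.

Section~\ref{s:not} lists the assumptions and the two results that we quote. The theorems are stated in Section~\ref{s:main} and deduced from two expansions in Section~\ref{s:thm}. Section~\ref{s:lem} derives the expansions from one auxiliary lemma, and Section~\ref{s:con} concludes. The auxiliary lemma is proved in full in the Appendix.

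\section{Notation and Assumptions}\label{s:not}

The dimensions $p,k$ and the matrices $X,\Theta$ depend on $n$. The assumptions are those of BFH.
\begin{itemize}
\item[(A1)] $Y=X_{\bj_*}\Theta_{\bj_*}+E$ for a true model $\bj_*\subset\bw$ of fixed size $k_*\ge1$.
\item[(A2)] $E$ is the $n\times p$ corner of an array $\{e_{ij}\}$ of i.i.d.\ variables with mean $0$, variance $1$ and finite fourth moment.
\item[(A3)] $X$ has rank $k$.
\item[(A4)] $c_n:=p/n\to c\in(0,1)$ and $k/n\to\alpha\in(0,1-c)$.
\end{itemize}
The overspecified and underspecified models form the sets $\bJ_+=\{\bj:\bj\supsetneq\bj_*\}$ and $\bJ_-=\{\bj:\bj\not\supset\bj_*\}$. For a model $\bj$, let $m$ be the size of $\bj\setminus\bj_*$ and $s$ the size of $\bj_*\setminus\bj$. Define
\begin{gather*}
Z=E/\sqrt n,\qquad M=X_{\bj_*}\Theta_{\bj_*}/\sqrt n,\qquad \Phi=M'M,\qquad \Phi_\bj=M'Q_\bj M,\\
\tau_{n\bj}=(1-m/n)^{s}\Big|I+\frac{\Phi_\bj}{1-m/n}\Big|,\qquad \kappa_{n\bj}=\tr\Phi_\bj .
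\end{gather*}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the usual order on symmetric matrices. Note that $\rank\Phi_\bj\le s$ and
\begin{equation}\label{e:tau}
\log\tau_{n\bj}\ge k_*\log(1-k/n)+\log(1+\|\Phi_\bj\|),\qquad \kappa_{n\bj}\ge\|\Phi_\bj\|.
\end{equation}
BFH distinguish two regimes for the signal.
\begin{itemize}
\item[(A5)] $\sup_n\|\Phi\|<\infty$.
\item[(A5$'$)] $\min_{\bj\in\bJ_-}\|\Phi_\bj\|\to\infty$.
\end{itemize}
A rule is \emph{strongly consistent} if, almost surely, $\bj_*$ is its only minimizer for all large $n$. It is \emph{almost surely underspecified} (\emph{overspecified}) if, almost surely, all its minimizers lie in $\bJ_-$ (in $\bJ_+$) for all large $n$.

We use two standard results without proof.
\begin{itemize}
\item[(F1)] \citep{YBK} Let $W$ be the $n\times p$ corner of an i.i.d.\ array with mean $0$, variance $\sigma^2$ and finite fourth moment. If $p/n\to c$, then $\|W\|/\sqrt n\to\sigma(1+\sqrt c)$ almost surely.
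\item[(F2)] \citep[Theorem~5.6]{BLM} If $\zeta$ is a standard Gaussian vector and $u$ is $L$-Lipschitz, then $\P(|u(\zeta)-\E u(\zeta)|>t)\le2e^{-t^2/(2L^2)}$ for $t>0$.
\end{itemize}
Throughout, $n$ is large and $K$ denotes a constant, independent of $n$ and of the models, that may change between occurrences.

\section{Main results}\label{s:main}

Put $\beta=(1-\alpha)/(1-\alpha-c)$ and
\[
\phi=2c\alpha+\log\frac{(1-c)^{1-c}(1-\alpha)^{1-\alpha}}{(1-c-\alpha)^{1-c-\alpha}},\qquad \psi=2c-\beta c .
\]
The signal enters through three margins, which depend on $n$:
\begin{align*}
\Delta_A&=\min_{\bj\in\bJ_-}\big\{\log\tau_{n\bj}-(s-m)(\log(1-c)+2c)\big\},\\
\Delta_B&=\min_{\bj\in\bJ_-}\big\{\log\tau_{n\bj}-(s-m)(\log(1-c)+c_n\log n)\big\},\\
\Delta_C&=\min_{\bj\in\bJ_-}\big\{\kappa_{n\bj}-(s-m)\psi/\beta\big\}.
\end{align*}
The following statement contains Theorem~3.1 of BFH, where (A5) is assumed throughout.

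\begin{theorem}\label{t:1}
Assume {\rm(A1)--(A4)}.
\begin{itemize}
\item[\rm(1)] If $\phi>0$, the AIC is strongly consistent when $\liminf\Delta_A>0$ and almost surely underspecified when $\limsup\Delta_A<0$. If $\phi<0$, it is almost surely overspecified.
\item[\rm(2)] The BIC is strongly consistent when $\liminf\Delta_B>0$ and almost surely underspecified when $\limsup\Delta_B<0$. Under {\rm(A5)}, the second case always occurs.
\item[\rm(3)] If $\psi>0$, the $C_p$ rule is strongly consistent when $\liminf\Delta_C>0$ and almost surely underspecified when $\limsup\Delta_C<0$. If $\psi<0$, it is almost surely overspecified.
\end{itemize}
In both overspecified cases, the selected model is eventually $\bw$.
\end{theorem}

The result for diverging signals is a special case. It is Theorem~3.2 of BFH, with the exact penalty $c_n\log n$ where they write $c\log n$.

\begin{theorem}\label{t:2}
Assume {\rm(A1)--(A4)} and {\rm(A5$'$)}. The AIC is strongly consistent if $\phi>0$ and almost surely overspecified if $\phi<0$. The same holds for $C_p$ with $\psi$ in place of $\phi$. The two conditions for the BIC in Theorem~\ref{t:1} may be checked with the minimum in $\Delta_B$ restricted to $m<s$.
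\end{theorem}

\begin{remark}
BFH state their conditions as inequalities for the limits of $\tau_{n\bj}$ and $\kappa_{n\bj}$, for all or for some $\bj\in\bJ_-$. Here $\bj$ may vary with $n$, since $m/n$ is allowed a positive limit. The condition $\liminf\Delta_A>0$ says that their strict inequality holds at every limit point along every sequence of models. One sequence with the reverse inequality in the limit gives $\limsup\Delta_A<0$. The same applies to $\Delta_C$.

It would not be enough to test only sets $\bj$ that do not vary with $n$. Take $\phi>0$, normal errors, $\bj_*=\{1\}$ and $\|\Phi\|$ a large constant. Let the columns of $X$ be $x_1,\dots,x_{k-1}$ and $x_k=x_1+\theta_nu$, where $x_1,\dots,x_{k-1},u$ are orthogonal and nonzero. Every fixed $\bj\in\bJ_-$ eventually has $\Phi_\bj=\Phi$ and satisfies the inequality. However, the derivative of $A_{\{k\}}$ in $\theta_n$ at $0$ is almost surely nonzero and has a symmetric law. Hence $\P(A_{\{k\}}<A_{\{1\}})\to1/2$ if $\theta_n\downarrow0$ fast enough.
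\end{remark}

\section{Proofs of Theorems \ref{t:1} and \ref{t:2}}\label{s:thm}

\subsection{Preliminaries}

We treat the AIC and $C_p$ together by letting $(T,g)$ stand for either of the pairs
\[
T_\bj=A_\bj/n,\quad g(u)=2c+\log\Big(1-\frac c{1-u}\Big);\qquad\qquad T_\bj=C_\bj/n,\quad g(u)=\psi .
\]
In both cases $g$ is continuous and nonincreasing on $[0,1-c)$. Its average $\bar g=\alpha^{-1}\int_0^\alpha g(u)\,du$ equals $\phi/\alpha$ for the AIC and $\psi$ for $C_p$. The next two lemmas hold under (A1)--(A4) and are proved in Section~\ref{s:lem}.

\begin{lemma}\label{l:over}
Almost surely, uniformly over $\bj_*\subset\bj\subsetneq\bl\subset\bw$ with $\bj=\bj_*$ or $\bl=\bw$,
\[
T_{\bl}-T_\bj=\sum_{t=k_\bj+1}^{k_{\bl}}g(t/n)+o(k_{\bl}-k_\bj).
\]
\end{lemma}

Here and below, a uniform error $o(r)$ is one whose ratio to $r$ tends to zero uniformly as $n\to\infty$, whether or not $r$ is bounded.

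\begin{lemma}\label{l:under}
Fix an integer $R$. Almost surely, uniformly over those $\bj\in\bJ_-$ for which $\bl=\bj\cup\bj_*$ satisfies $k_{\bl}-k_*\le R$ or $k-k_{\bl}\le R$,
\[
T_\bj-T_{\bl}=-s\,g(k_{\bl}/n)+o(1)+
\begin{cases}
\log|I+\Phi_\bj/(1-k_{\bl}/n)|&\text{for the AIC},\\
(\beta+o(1))\kappa_{n\bj}&\text{for }C_p.
\end{cases}
\]
\end{lemma}

\subsection{Proof of Theorem \ref{t:1}}

Work on the event of probability one on which both lemmas hold for every $R$. We record three consequences, writing $\bl=\bj\cup\bj_*$.

The average of $g(t/n)$ over $k_*<t\le k$ tends to $\bar g$. By monotonicity, the average over an initial segment is no smaller, and the average over a final segment is no larger. Lemma~\ref{l:over} therefore gives, uniformly in $\bl\supset\bj_*$,
\begin{equation}\label{e:ends}
T_{\bl}-T_{\bj_*}\ge(k_{\bl}-k_*)(\bar g-o(1)),\qquad T_{\bl}-T_{\bw}\ge(k-k_{\bl})(-\bar g-o(1)).
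\end{equation}
Since $\hS_\bj\succeq\hS_{\bl}$, every model satisfies
\begin{equation}\label{e:crude}
T_\bj\ge T_{\bl}-2k_* .
\end{equation}
Finally, $k_{\bl}-k_*=m$ and $\rank\Phi_\bj\le k_*$. Adding the two lemmas thus gives, uniformly over $\bj\in\bJ_-$ with $m\le R$,
\begin{equation}\label{e:small}
T_\bj-T_{\bj_*}=-(s-m)g(0)+o(1)+
\begin{cases}
\log\tau_{n\bj}&\text{for the AIC},\\
(\beta+o(1))\kappa_{n\bj}&\text{for }C_p.
\end{cases}
\end{equation}

\emph{Parts (1) and (3) when $\bar g>0$.} Let $\Delta$ be $\Delta_A$ or $\Delta_C$, as appropriate. By \eqref{e:ends} and \eqref{e:crude}, $T_\bj>T_{\bj_*}$ for all $\bj\in\bJ_+$, and also for all $\bj\in\bJ_-$ with $m>4k_*/\bar g$. If $\liminf\Delta>0$, then \eqref{e:small} gives the same inequality for the rest of $\bJ_-$. (The factor $\beta+o(1)$ is harmless because $(s-m)g(0)$ is bounded there.) This proves strong consistency.

If $\limsup\Delta<0$, take $\bj$ attaining the minimum in $\Delta$. By \eqref{e:tau} and $g(0)\ge\bar g>0$, its value of $m$ is bounded, and so is $\kappa_{n\bj}$ in the case of $C_p$. Then \eqref{e:small} gives $T_\bj<T_{\bj_*}$, so all minimizers lie in $\bJ_-$.

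\emph{Parts (1) and (3) when $\bar g<0$.} By \eqref{e:ends}, $T_{\bl}>T_{\bw}$ whenever $\bj_*\subset\bl\ne\bw$. Let $\bj\in\bJ_-$. If $k-k_{\bl}>4k_*/|\bar g|$, then \eqref{e:ends} and \eqref{e:crude} give $T_\bj>T_{\bw}$. Otherwise, Lemma~\ref{l:under} and $g(\alpha)\le\bar g$ give $T_\bj-T_{\bl}\ge|\bar g|-o(1)>0$. Thus $\bw$ is the only minimizer.

\emph{Part (2).} We have
\[
(B_\bj-B_{\bj_*})/n=(A_\bj-A_{\bj_*})/n+(m-s)c_n(\log n-2).
\]
If $m>s$, the first term on the right is at least $-K(m-s)$, by \eqref{e:ends}, \eqref{e:crude} and $s\le k_*$. Hence $B_\bj>B_{\bj_*}$ for all these models, which include $\bJ_+$. By \eqref{e:tau}, the terms of $\Delta_B$ with $m>s$ tend to $+\infty$ uniformly. Every other $\bj\ne\bj_*$ lies in $\bJ_-$ and has $m\le k_*$. For these models, \eqref{e:small} shows that $(B_\bj-B_{\bj_*})/n$ equals the corresponding term of $\Delta_B$ up to $o(1)$. Both implications follow.

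Under (A5), delete one element from $\bj_*$. The resulting model has $m=0$, $s=1$ and $\tau_{n\bj}\le1+\|\Phi\|$, so $\Delta_B\to-\infty$. \qed

\subsection{Proof of Theorem \ref{t:2}}

By (A5$'$) and \eqref{e:tau}, $\tau_{n\bj}$ and $\kappa_{n\bj}$ tend to infinity uniformly on $\bJ_-$. As $g(0)\ge\bar g$, we get $\Delta_A\to\infty$ if $\phi>0$ and $\Delta_C\to\infty$ if $\psi>0$. The terms of $\Delta_B$ with $m\ge s$ also tend to infinity uniformly. Now apply Theorem~\ref{t:1}. \qed

\section{Proofs of Lemmas \ref{l:over} and \ref{l:under}}\label{s:lem}

Both criteria are governed by one matrix function. Let $Q\succeq Q_{\bw}$ be an orthogonal projection, of rank $N\ge n-k$. Let $V$ be an $n\times r$ matrix with $QV=0$, and let $H$ be an $r\times p$ matrix. For $n\times p$ matrices $W$ with $W'QW$ invertible, put
\[
F(W)=(H+V'W)(W'QW)^{-1}(H+V'W)'.
\]
Suppose that $\bj\subsetneq\bl$ and $\bj_*\subset\bl$. Write $Q_\bj=Q_{\bl}+VV'$, where $V$ has $r=k_{\bl}-k_\bj$ orthonormal columns, and set $H=V'M$. Since $Q_{\bl}M=0$,
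\[
H'H=\Phi_\bj,\qquad \hS_{\bl}=Z'Q_{\bl}Z,\qquad \hS_\bj=\hS_{\bl}+(H+V'Z)'(H+V'Z).
\]
Consequently, whenever $\hS_{\bw}$ is invertible,
\begin{align}
(A_\bj-A_{\bl})/n&=\log|I+F(Z)|-2rc_n&&\text{with }Q=Q_{\bl},\label{e:A}\\
(C_\bj-C_{\bl})/n&=(1-k/n)\tr F(Z)-2rc_n&&\text{with }Q=Q_{\bw}.\label{e:C}
\end{align}

\subsection{An auxiliary lemma}

Call a nonrandom triple $(Q,V,H)$ as in the definition of $F$ \emph{admissible of order $r$} if $\|V\|\le1$ and $\|H\|\le1$. For $\rho>0$, define
\[
\cG=\{W:\ \|W\|\le3,\ W'Q_{\bw}W\succeq\rho^2I\},\qquad \Omega=\{Z\in\cG\},
\]
and write $\E[\,\cdot\,;\Omega]$ for the integral over the event $\Omega$.

\begin{lemma}\label{l:aux}
Under {\rm(A2)--(A4)} there is a constant $\rho\in(0,1)$ with the following properties.
\begin{itemize}
\item[\rm(i)] Almost surely, for all large $n$, $\cG$ contains every $W$ with $\|W-Z\|\le\rho$. In particular, $\P(\Omega)\to1$.
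\item[\rm(ii)] Fix $\nu>0$. For each $n$, take a nonrandom family of admissible triples with at most $n^{\nu r}$ members of each order $r\ge1$. Let $f=\tr F$ or $f=\log|I+F|$. Then almost surely, uniformly over the family,
\[
f(Z)=\E[f(Z);\Omega]+o(r).
\]
\item[\rm(iii)] Uniformly over all admissible triples $(Q,a,\mu')$ of order one,
\[
\E\big[|F(Z)-q|;\Omega\big]\to0,\qquad\text{where}\quad q=\frac{p\|a\|^2+n\|\mu\|^2}{N-p}.
\]
\end{itemize}
\end{lemma}

The proof is in the Appendix.

\subsection{Proof of Lemma \ref{l:over}}

Here $H=0$, and there are at most $2k^r$ pairs with $k_{\bl}-k_\bj=r$. By Lemma~\ref{l:aux}(ii), it suffices to compute the expectations of \eqref{e:A} and \eqref{e:C} on $\Omega$, up to a uniform $o(r)$.

In \eqref{e:C}, each of the $r$ diagonal entries of $F(Z)$ comes from a triple of order one. By (iii), its expectation is $p/(n-k-p)+o(1)$. The total is $r(\beta c-2c)+o(r)=-r\psi+o(r)$.

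For the AIC, pass from $\bj$ to $\bl$ by adding one predictor at a time, and apply \eqref{e:A} to each step. The step that reaches size $t$ has $N=n-t$. Since $\log(1+x)$ is $1$-Lipschitz on $[0,\infty)$, (iii) shows that this step has expectation
\[
\log\Big(1+\frac p{n-t-p}\Big)-2c_n+o(1)=-g(t/n)+o(1),
\]
uniformly. Summing over $t$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{l:under}}

Now $r=s\le k_*$, and there are $O(n^R)$ models to consider. As $H$ may be unbounded, we normalize. For $Q=Q_{\bl}$ or $Q=Q_{\bw}$, put
\[
S=\frac{NI_r+nHH'}{N-p}\succeq I_r+HH'.
\]
Given a unit vector $x\in\mathbb R^r$, let $y=S^{-1/2}x$, $a=Vy$ and $\mu=H'y$. Then $\|a\|^2+\|\mu\|^2\le y'Sy=1$. Thus $(Q,a,\mu')$ is admissible, and its function is $y'Fy$. Parts (ii) and (iii) of Lemma~\ref{l:aux} give, almost surely,
\[
y'(I+F(Z))y=\|a\|^2+q+o(1)=y'Sy+o(1)=1+o(1).
\]
This holds uniformly over the models and over $x$ among the coordinate vectors and their normalized pairwise sums. By polarization,
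\begin{equation}\label{e:S}
\|S^{-1/2}(I+F(Z))S^{-1/2}-I\|\to0
\end{equation}
uniformly. Since $H'H=\Phi_\bj$, it follows that
\begin{align*}
\log|I+F(Z)|&=\log|S|+o(1)=s\log\frac N{N-p}+\log\Big|I+\frac nN\Phi_\bj\Big|+o(1),\\
s+\tr F(Z)&=(1+o(1))\tr S=(1+o(1))\frac{sN+n\kappa_{n\bj}}{N-p}.
\end{align*}
Insert the first formula in \eqref{e:A} with $N=n-k_{\bl}$, and the second in \eqref{e:C} with $N=n-k$. \qed

\section{Conclusion and discussion}\label{s:con}

The consistency thresholds do not require the limiting spectrum of any $\hS_\bj$. They come from the value $q$ in Lemma~\ref{l:aux}, whose denominator counts residual degrees of freedom. Because the telescoping is done in expectation, the individual steps never have to be controlled simultaneously.

The argument also covers the KOO statistics. The proof of \eqref{e:S} applies unchanged, with $r=1$, to the $k$ pairs $\bj=\bw\setminus\{i\}$, $\bl=\bw$. It gives, almost surely and uniformly in $i$,
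\[
\frac{|\hS_{\bw\setminus\{i\}}|}{|\hS_{\bw}|}=\tr(\hS_{\bw}^{-1}\hS_{\bw\setminus\{i\}})-p+1
=(1+o(1))\,\frac{1-\alpha+\kappa_{n,\bw\setminus\{i\}}}{1-\alpha-c}.
\]
This is the limit on which the KOO results of BFH rest; see also \citet[Theorem~2.1]{BCFH23}. Our proof does not yield the central limit theorems of the latter paper.

\appendix
\section{Proof of Lemma \ref{l:aux}}

\subsection{Smoothing the errors}

The assertions depend only on the law of the array. We may therefore take $e_{ij}=h(\zeta_{ij})$, where the $\zeta_{ij}$ are i.i.d.\ standard normal and $h$ is the quantile function of $e_{11}$ composed with the normal distribution function. Bounded Lipschitz functions are dense in $L^2$ of the normal law. So for each $\varepsilon\in(0,1)$ there is a bounded function $\tilde h$, with Lipschitz constant $L=L(\varepsilon)$, such that
\[
\E\tilde h(\zeta_{11})=0,\qquad \E\big(h(\zeta_{11})-\tilde h(\zeta_{11})\big)^2\le\varepsilon^2/4 .
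\]
Let $\tZ=(\tilde h(\zeta_{ij}))/\sqrt n$. By (F1), applied to $h$ and to $h-\tilde h$, almost surely for all large $n$,
\begin{equation}\label{e:close}
\|Z\|\le2,\qquad\|Z-\tZ\|\le\varepsilon .
\end{equation}
By (F2), every function $u$ that is $\lambda$-Lipschitz for $\|\cdot\|_F$ satisfies
\begin{equation}\label{e:conc}
\P\big(|u(\tZ)-\E u(\tZ)|>t\big)\le2\exp\Big(-\frac{nt^2}{2\lambda^2L^2}\Big).
\end{equation}

\subsection{Proof of (i)}

Take $\varepsilon=\sqrt{1-\alpha-c}/8$, and fix an integer $b>4L^2\varepsilon^{-2}\log(3/\varepsilon)$. Cut $Z$ into blocks $Z_1,\dots,Z_b$ of at most $\lceil p/b\rceil$ columns each, and cut $\tZ$ in the same way. Let $\Pi_i$ project onto the orthogonal complement of the columns of $X,Z_1,\dots,Z_{i-1}$. It has rank at least $n-k-p$ and is independent of $\tZ_i$.

Fix a unit vector $x$ and condition on $\Pi_i$. The variable $\tilde h(\zeta_{11})$ has standard deviation $\sigma\ge15/16$, so
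\[
\E\|\Pi_i\tZ_ix\|^2=\sigma^2\rank(\Pi_i)/n\ge49\varepsilon^2
\]
for large $n$. By \eqref{e:conc} with $\lambda=1$, the norm $\|\Pi_i\tZ_ix\|$ has variance $O(1/n)$. Its mean is therefore at least $5\varepsilon$, and
\[
\P(\|\Pi_i\tZ_ix\|<4\varepsilon)\le2e^{-n\varepsilon^2/(2L^2)}.
\]
The unit sphere for one block has an $\varepsilon$-net with at most $(3/\varepsilon)^{\lceil p/b\rceil}$ points. By the choice of $b$, the union bound over all blocks and net points is summable in $n$. By \eqref{e:close}, replacing $\tZ_i$ by $Z_i$ costs at most $\varepsilon$, and moving off the net costs at most $2\varepsilon$. The Borel--Cantelli lemma thus gives, almost surely for all large $n$,
\[
\|\Pi_iZ_ix\|\ge\varepsilon\|x\|\qquad\text{for all $i$ and $x$}.
\]

Now split $x\in\mathbb R^p$ into blocks $x_1,\dots,x_b$. Put $t_i=\|(x_i,\dots,x_b)\|$ and $t_{b+1}=0$. The projection $\Pi_i\preceq Q_{\bw}$ annihilates $Z_1,\dots,Z_{i-1}$, so $\varepsilon\|x_i\|\le\|Q_{\bw}Zx\|+2t_{i+1}$. Hence $t_i\le(\|Q_{\bw}Zx\|+3t_{i+1})/\varepsilon$, and downward induction gives
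\[
\|x\|=t_1\le(4/\varepsilon)^b\|Q_{\bw}Zx\|.
\]
Together with $\|Z\|\le2$, this proves (i) with $\rho=(\varepsilon/4)^b/2$. This $\rho$ is fixed from now on.

\subsection{Proof of (ii)}

For $W\in\cG$ we have $\|H+V'W\|\le4$ and $\|(W'QW)^{-1}\|\le\rho^{-2}$. Let $W_1,W_2\in\cG$. By the identity $G_1^{-1}-G_2^{-1}=G_1^{-1}(G_2-G_1)G_2^{-1}$, the difference $F(W_1)-F(W_2)$ is a sum of four products. Each contains $W_1-W_2$ or its transpose once, and its other factors have bounded spectral norm. On the convex set of nonnegative definite $r\times r$ matrices $G$, the functions $\tr G$ and $\log|I+G|$ have gradients $I$ and $(I+G)^{-1}$, both of spectral norm at most $1$. Therefore, on $\cG$,
\begin{equation}\label{e:lip}
0\le f\le Kr,\qquad |f(W_1)-f(W_2)|\le K\min\big\{r\|W_1-W_2\|,\ \sqrt r\,\|W_1-W_2\|_F\big\},
\end{equation}
where $K$ depends only on $\rho$. The formula
\[
\tilde f(W)=\min\Big\{Kr,\ \inf_{W_0\in\cG}\big(f(W_0)+K\sqrt r\,\|W-W_0\|_F\big)\Big\}
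\]
extends $f$ from $\cG$ to a $K\sqrt r$-Lipschitz function on all $n\times p$ matrices, with values in $[0,Kr]$.

Take any $\varepsilon\in(0,\rho)$ and the corresponding $\tZ$ and $L$. By \eqref{e:conc}, the probability that $|\tilde f(\tZ)-\E\tilde f(\tZ)|>K\varepsilon r$ for some member of the family is at most
\[
\sum_{r\ge1}2n^{\nu r}e^{-\varepsilon^2rn/(2L^2)},
\]
which is summable in $n$. Let $\Omega_0$ be the event that $Z,\tZ\in\cG$ and $\|Z-\tZ\|\le\varepsilon$. By (i) and \eqref{e:close}, it occurs almost surely for all large $n$, so $\P(\Omega_0)\to1$. By \eqref{e:lip}, every member of the family satisfies
\[
|f(Z)\one_\Omega-\tilde f(\tZ)|\le Kr(\varepsilon+\one_{\Omega_0^c}).
\]
Use this bound once pointwise and once in expectation. With the Borel--Cantelli lemma, it gives
\[
\limsup_{n\to\infty}\ \max\ r^{-1}\big|f(Z)-\E[f(Z);\Omega]\big|\le3K\varepsilon\qquad\text{almost surely},
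\]
the maximum being over the family. Since $K$ does not depend on $\varepsilon$, letting $\varepsilon\to0$ along a sequence proves (ii).

\subsection{Proof of (iii)}

Let $z_i$ be the $i$th column of $Z$ and put $w=\mu+Z'a$, so that $F(Z)=w'(Z'QZ)^{-1}w$. Write $Z_{(i)}$ and $w_{(i)}$ for $Z$ and $w$ with the $i$th column or entry deleted. Let $\Omega_i\supset\Omega$ be the event that $Z_{(i)}$ satisfies the two inequalities defining $\cG$. On $\Omega_i$, set
\[
U_i=QZ_{(i)}(Z_{(i)}'QZ_{(i)})^{-1},\qquad v_i=a-U_iw_{(i)},\qquad P_i=Q-U_iZ_{(i)}'Q,\qquad d_i=z_i'P_iz_i .
\]
Then $\|v_i\|\le K$, and $P_i$ is an orthogonal projection of rank $N-p+1$. Moreover, $\Omega_i$, $v_i$ and $P_i$ depend only on $Z_{(i)}$, which is independent of $z_i$.

On $\Omega$, the partitioned inverse formula shows that the $i$th entry of $(Z'QZ)^{-1}w$ is $(\mu_i+z_i'v_i)/d_i$. It also shows that $1/d_i$ is the $i$th diagonal entry of $(Z'QZ)^{-1}$, so $d_i\ge\rho^2$. Hence, on $\Omega$,
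\begin{equation}\label{e:loo}
F(Z)=\sum_{i=1}^p\frac{\xi_i}{d_i},\qquad \xi_i=(\mu_i+z_i'a)(\mu_i+z_i'v_i)\one_{\Omega_i}.
\end{equation}
Because $Qa=0$, we have $a'v_i=\|a\|^2$. Conditioning on $Z_{(i)}$ therefore gives the exact value
\begin{equation}\label{e:mean}
\E\xi_i=\big(\mu_i^2+\|a\|^2/n\big)\P(\Omega_i).
\end{equation}

It remains to replace $d_i$ by its conditional mean $d=(N-p+1)/n$, which is bounded away from zero. For a fixed vector $v$ and a fixed orthogonal projection $P$, direct expansion under (A2) gives $\E(z_i'v)^4\le K\|v\|^4/n^2$ and $\Var(z_i'Pz_i)\le K/n$. Thus
\[
(\E\xi_i^2)^{1/2}\le K(\mu_i^2+1/n),\qquad \E\Big(\frac{\one_\Omega}{d_i}-\frac1d\Big)^2\le K\big(1/n+\P(\Omega^c)\big),
\]
where $\one_\Omega/d_i$ is zero off $\Omega$. Since $\sum_i(\mu_i^2+1/n)\le2$ and $\P(\Omega_i)\ge\P(\Omega)\to1$, the Cauchy--Schwarz inequality with \eqref{e:loo} and \eqref{e:mean} yields
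\[
\E[F(Z);\Omega]=\frac1d\sum_{i=1}^p\E\xi_i+o(1)=q+o(1).
\]

Finally, choose any one admissible triple of order one for each $n$. By (ii) and the last display, $F(Z)-q\to0$ almost surely. This difference is bounded on $\Omega$, so $\E[|F(Z)-q|;\Omega]\to0$ by dominated convergence. As the sequence of triples was arbitrary, the convergence is uniform. \qed

\begin{thebibliography}{99}
\bibitem[Akaike(1973)]{Akaike}
Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{2nd International Symposium on Information Theory} 267--281. Akad\'emiai Kiad\'o, Budapest.

\bibitem[Anatolyev and Yaskov(2017)]{AY}
Anatolyev, S. and Yaskov, P. (2017). Asymptotics of diagonal elements of projection matrices under many instruments/regressors. \emph{Econometric Theory} \textbf{33} 717--738.

\bibitem[Bai et~al.(2022)]{BCFH22}
Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2022). Asymptotics of AIC, BIC and $C_p$ model selection rules in high-dimensional regression. \emph{Bernoulli} \textbf{28} 2375--2403.

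\bibitem[Bai et~al.(2023)]{BCFH23}
Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

\bibitem[Bai, Fujikoshi and Hu(2018)]{BFH}
Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

\bibitem[Bai and Silverstein(2010)]{BS}
Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, New York.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cook(2018)]{Cook}
Cook, N. A. (2018). Lower bounds for the smallest singular value of structured random matrices. \emph{Ann. Probab.} \textbf{46} 3442--3500.

\bibitem[El~Karoui(2009)]{EK}
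El Karoui, N. (2009). Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. \emph{Ann. Appl. Probab.} \textbf{19} 2362--2405.

\bibitem[Fujikoshi et~al.(2014)]{FSY}
Fujikoshi, Y., Sakurai, T. and Yanagihara, H. (2014). Consistency of high-dimensional AIC-type and $C_p$-type criteria in multivariate linear regression. \emph{J. Multivariate Anal.} \textbf{123} 184--200.

\bibitem[Guionnet and Zeitouni(2000)]{GZ}
Guionnet, A. and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. \emph{Electron. Commun. Probab.} \textbf{5} 119--136.

\bibitem[Louart and Couillet(2018)]{LC}
Louart, C. and Couillet, R. (2018). Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.

\bibitem[Mallows(1973)]{Mallows}
Mallows, C. L. (1973). Some comments on $C_p$. \emph{Technometrics} \textbf{15} 661--675.

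\bibitem[Rudelson(2013)]{Rud}
Rudelson, M. (2013). Recent developments in non-asymptotic theory of random matrices. arXiv:1301.2382.

\bibitem[Schwarz(1978)]{Schwarz}
Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann. Statist.} \textbf{6} 461--464.

\bibitem[Yanagihara et~al.(2015)]{YWF}
Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015). A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. \emph{Electron. J. Stat.} \textbf{9} 869--897.

\bibitem[Yin, Bai and Krishnaiah(1988)]{YBK}
Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} \textbf{78} 509--521.
\end{thebibliography}

\end{document}
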